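\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\widetilde{r}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\bn}{\mathbf{n}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\SNR}{SNR}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\bf Sharp entrywise guarantees for spectral rank aggregation,\\ with and without normalization}
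\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How accurately does one eigenvector recover the scores of $n$ items from corrupted pairwise differences? Under the Erd\H{o}s--R\'enyi outliers model, Zhong and Ling bounded the relative $\ell_\infty$-error by $\SNR^{-1}$ for unnormalized spectral ranking and by $\lambda^{-8}\SNR^{-1}$ for normalized spectral ranking, where $1/\lambda$ controls the condition number of the degrees. We remove every power of $\lambda$ from the second theorem and weaken the hypotheses of both. We then show that both errors are at most of order $(\mu\SNR)^{-1}+(\SNR^2\log n)^{-1}$, where $\mu\in[1,\sqrt n]$ is the coherence of the scores. When the fraction of clean comparisons is below an absolute constant, a matching lower bound holds for every score vector that satisfies our hypotheses. For equally spaced scores we find the exact asymptotic constants. For power-law scores we prove that normalization reduces the number of comparisons needed by a polynomial factor. The main tool is a leave-one-out argument that controls the empirical moments of the error instead of its largest entry.
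\end{abstract}

\section{Introduction}

Suppose that $n$ items carry unknown scores $r_1,\dots,r_n$, and that we see some of the differences $r_i-r_j$, many of them replaced by noise. How well can each score be read off from one eigenvector of the data? We study this question in the Erd\H{o}s--R\'enyi outliers (ERO) model, where a pair is compared with probability $p$ and a comparison is clean with probability $\eta$. The two standard spectral algorithms use either the data matrix itself or its normalization by the degrees.

The best guarantees we know for these algorithms are due to Zhong and Ling~\cite{ZL23}. They involve a signal-to-noise ratio $\SNR$ and a parameter $\lambda\le2$, which is small when the degrees are uneven. Their bounds on the relative $\ell_\infty$-errors of the unnormalized and normalized algorithms are
\begin{equation}\label{eq:old}
R_U\lesssim \SNR^{-1}\ \text{ if }\SNR\gtrsim1,\qquad\quad R_N\lesssim\lambda^{-8}\SNR^{-1}\ \text{ if }\SNR\gtrsim\lambda^{-3}.
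\end{equation}
This leaves two questions. Is $\SNR^{-1}$ the true size of the error? Does normalization really cost powers of $\lambda$? Both answers are negative. Under hypotheses weaker than $\SNR\gtrsim1$ we prove
\begin{equation}\label{eq:new}
R_U,\ R_N\ \lesssim\ \frac{1}{\mu\SNR}+\frac{1}{\SNR^2\log n},
\end{equation}
where $\mu\ge1$ is the coherence of the scores. For $\eta$ below an absolute constant we also prove the reverse inequality, for each score vector separately. The normalized algorithm satisfies a further bound, which shows that it can succeed with polynomially fewer comparisons than the unnormalized one.

\subsection{Related works}

Gleich and Lim~\cite{GL11} used the fact that the matrix of score differences has rank two, and Cucuringu~\cite{C16} considered ranking by its singular vectors under the ERO model. D'Aspremont, Cucuringu and Tyagi~\cite{DCT21} proved $\ell_2$ bounds for both algorithms and an $\ell_\infty$ bound for the unnormalized one. For $r_k=k$ the latter needs about $n^{4/3}$ comparisons. Zhong and Ling~\cite{ZL23} lowered this to order $n\log n$ by proving~\eqref{eq:old}, using the leave-one-out technique of~\cite{ZB18,AFWZ20}. Entrywise bounds for spectral ranking under the Bradley--Terry--Luce model~\cite{CFMW19,LMS26} concern different data and a different matrix.

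Several general results are close to ours. Yan and Levin~\cite{YL24} gave a modified eigenvector estimator whose entrywise error under Gaussian noise does not depend on the coherence. In~\cite{YL25} they improved the dependence on coherence for symmetrically distributed noise, when the signal exceeds the noise by a factor $\log^{3/2}n$. We need only a constant factor, and the ERO noise is sparse and skewed. Normalized Laplacians were treated by leave-one-out arguments in~\cite{DLS21,KW22}. In particular, Ke and Wang~\cite{KW22} showed that scaling by square roots of degrees balances the noise in heterogeneous networks, and derived node-wise bounds for a regularized Laplacian. The same principle underlies our treatment of $\lambda$, although our degrees are not regularized and our signal-to-noise condition has no logarithm. The second term of~\eqref{eq:new} is an entrywise form of the eigenvector shrinkage known in spiked matrix models~\cite{BN11}.

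Our proof also borrows ideas. Measuring eigenvectors in $\ell_t$-norms with $t\lesssim\log n$ appears in~\cite{AFW22}, and removing several rows in turn appears in~\cite{BV23}. Schur complements and recursive moment estimates are standard in the theory of sparse random matrices~\cite{EKYY13,LS18}. We combine these in Lemma~\ref{lem:K}, which is the main technical step.

\subsection{Outline of the paper}

Section~\ref{s:prelim} recalls the model and the algorithms. Section~\ref{s:main} states the upper and lower bounds, and Section~\ref{s:comp} compares the algorithms on two families of scores. The proofs occupy Appendices~\ref{s:A} and~\ref{s:B}. Appendix~\ref{s:C} lists the inequalities that we quote.

\subsection{Notations}

We write $\mi=\sqrt{-1}$, $\one$ for the all-one vector, and $\circ$ for the entrywise product. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $|H|$ is the matrix with entries $|H_{ij}|$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise. ``With high probability'' (w.h.p.) means with probability $1-O(n^{-10})$.

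\section{Preliminaries}\label{s:prelim}

\subsection{The Erd\H{o}s--R\'enyi outliers model}

Let $r\in[-M,M]^n$ be non-constant and let $p,\eta\in(0,1]$. The data matrix $H$ is anti-symmetric. Its entries above the diagonal are independent, with
\[
H_{ij}=\begin{cases}r_i-r_j&\text{with probability }\eta p,\\ \text{a uniform sample from }[-M,M]&\text{with probability }(1-\eta)p,\\ 0&\text{with probability }1-p.\end{cases}
\]
Thus $\bar H=\E H=\eta p(r\one^\top-\one r^\top)$, and we put $\Delta=H-\bar H$. The degree matrix is $D=\diag(|H|\one)$, and $\bar D=\E D$ has entries $\bar D_{ii}=\eta p\sum_j|r_i-r_j|+p(1-\eta)(n-1)M/2$. As in~\cite{ZL23}, let
\[
\alpha=\frac{\one^\top r}{n},\qquad \gamma=\frac{\one^\top\bar D^{-1}r}{\one^\top\bar D^{-1}\one},\qquad \lambda=\frac{\min_i\bar D_{ii}}{pnM},\qquad \SNR=\sqrt{\frac{\eta^2pn}{\log n}}\,\frac{\|r-\alpha\one\|}{\sqrt nM}.
\]

\subsection{Spectral ranking algorithms}

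We analyze the two algorithms of~\cite{DCT21,ZL23} without modification.

\begin{algorithm}[h]
\caption{Unnormalized spectral ranking}\label{alg:U}
\begin{algorithmic}[1]
\State Let $\phi_1$ be a unit eigenvector for the largest eigenvalue of $\mi H$.
\State Choose its phase so that $\one^\top\Re\phi_1=0$ and $\one^\top\Im\phi_1\le0$.
\State Output $\Re\phi_1$ and sort the items by its entries.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Normalized spectral ranking}\label{alg:N}
\begin{algorithmic}[1]
\State Let $\psi_1$ be a unit eigenvector for the largest eigenvalue of $\mi D^{-1}H$.
\State Choose its phase so that $\one^\top\Re\psi_1=0$ and $\one^\top\Im\psi_1\le0$.
\State Output $D\Re\psi_1$ and sort the items by its entries.
\end{algorithmic}
\end{algorithm}

Let $\bar\phi_1$ and $\bar\psi_1$ be the corresponding eigenvectors of $\mi\bar H$ and $\mi\bar D^{-1}\bar H$. Then $\Re\bar\phi_1$ is parallel to $r-\alpha\one$, and $\bar D\Re\bar\psi_1$ is parallel to $r-\gamma\one$. The errors in~\eqref{eq:old} are
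\[
R_U=R(\Re\phi_1,r-\alpha\one),\qquad R_N=R(D\Re\psi_1,r-\gamma\one),\qquad
R(x,y)=\min_{\pm}\frac{1}{\|y\|_\infty}\Big\|\frac{\|y\|}{\|x\|}x\pm y\Big\|_\infty .
\]

\section{Main results}\label{s:main}

We use the coherence of the scores and one signal-to-noise ratio for each algorithm:
\[
\mu=\frac{\sqrt n\,\|r-\alpha\one\|_\infty}{\|r-\alpha\one\|},\qquad
\theta=\SNR\sqrt{\log n},\qquad
\theta_N=\Big(\frac{\eta^2p^2n}{M}\sum_{i=1}^n\frac{(r_i-\gamma)^2}{\bar D_{ii}}\Big)^{1/2}.
\]
In Section~\ref{ss:exp} we check that
\begin{equation}\label{eq:compare}
\theta^2\le pn,\qquad \theta^2/2\le\theta_N^2\le16\lambda pn .
\end{equation}
The right side of~\eqref{eq:new} equals
\[
\cR=\cR_1+\frac1{\theta^2},\qquad\text{where}\quad \cR_1=\frac{\sqrt{\log n}}{\mu\theta}=\frac{M}{\eta\|r-\alpha\one\|_\infty}\sqrt{\frac{\log n}{pn}} .
\]
Throughout, $C_0$ is a sufficiently large absolute constant.

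\subsection{$\ell_\infty$-norm perturbation}

\begin{assumption}\label{as:U}
$\theta\ge C_0$ and $pn\ge C_0\log n$.
\end{assumption}

\begin{theorem}[\bf upper bound for Algorithm~\ref{alg:U}]\label{thm:U}
Under Assumption~\ref{as:U}, w.h.p.
\[
R_U\lesssim\cR,\qquad \min_{|\beta|=1}\|\phi_1-\beta\bar\phi_1\|_\infty\lesssim\frac{\sqrt{\log n}}{\theta}\|\bar\phi_1\|_\infty .
\]
Moreover, a positive multiple $\hr$ of the output satisfies, for all $i$,
\[
|\hr_i-(r_i-\alpha)|\lesssim\frac M\eta\sqrt{\frac{\log n}{pn}}+\frac{|r_i-\alpha|}{\theta^2}.
\]
\end{theorem}

\begin{assumption}\label{as:N}
$\theta_N\ge C_0$ and $\lambda pn\ge C_0\log n$.
\end{assumption}

\begin{theorem}[\bf upper bound for Algorithm~\ref{alg:N}]\label{thm:N}
Under Assumption~\ref{as:N}, w.h.p.
\[
R_N\lesssim\min\Big\{\cR,\ \frac{\sqrt{\log n}}{\theta_N}\Big\},\qquad
\min_{|\beta|=1}\|\psi_1-\beta\bar\psi_1\|_\infty\lesssim\frac{\sqrt{\log n}}{\theta_N}\|\bar\psi_1\|_\infty .
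\]
Moreover, a positive multiple $\hr$ of the output satisfies, for all $i$,
\[
|\hr_i-(r_i-\gamma)|\lesssim\frac{\sqrt{M\bar D_{ii}\log n}}{\eta pn}+\frac{|r_i-\gamma|}{\theta_N^2}.
\]
\end{theorem}

By~\eqref{eq:compare}, the single condition $\SNR\gtrsim1$ implies both assumptions, and it makes $\cR$ and $\sqrt{\log n}/\theta_N$ at most $O(\SNR^{-1})$. So these theorems contain Theorems 3.2 and 3.4 of~\cite{ZL23}. They delete the factor $\lambda^{-3}$ from the hypothesis of the latter, and the factors $\lambda^{-3}$ and $\lambda^{-8}$ from its conclusions. They also apply when $\SNR$ tends to zero.

The gain over $\SNR^{-1}$ is visible for common score profiles. Fix $\eta$ and take $M=\|r\|_\infty$. If the scores are Gaussian quantiles, both errors are $O(\sqrt{\log n/(pn)})$ once $pn\gtrsim\log n$ and $\eta<1$, whereas~\eqref{eq:old} needs $pn\gtrsim\log^2n$ and gives $\log n/\sqrt{pn}$. If $r_k=k^{-1/4}$ and $p$ is fixed, then $\cR\asymp n^{-1/2}\sqrt{\log n}$, while $\SNR^{-1}\asymp n^{-1/4}\sqrt{\log n}$.

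The degree condition in Assumption~\ref{as:N} cannot be dropped. Let $\eta=1$ and $p\le1/2$, let $k\le n/2$ scores equal $M$, and let the others equal $0$. Then $\lambda=k/n$. The items of score $0$ have $D_{ii}=0$ independently, each with probability at least $e^{-2\lambda pn}$. So $D$ is singular w.h.p.\ if $\lambda pn\le\frac13\log n$.

The next theorem shows that $\cR$ is the correct rate.

\begin{theorem}[\bf lower bound for both algorithms]\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for every $r$, $p$ and $\eta$ satisfying Assumptions~\ref{as:U} and~\ref{as:N}, the following hold w.h.p.
\begin{itemize}
\item[(a)] If $\eta\le0.99$, then $R_U\gtrsim\cR_1$ and $R_N\gtrsim\cR_1$.
\item[(b)] If $\eta\le c_0$, then $R_U\asymp R_N\asymp\cR$.
\end{itemize}
\end{theorem}

These lower bounds concern the two algorithms, not arbitrary estimators. We prove that the term $\theta^{-2}$ is necessary only for $\eta\le c_0$, and we do not optimize $c_0$ or $C_0$.

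Finally we turn to the ranking. For distinct scores, the displacement $\rho_i$ is the fraction of items $j\ne i$ that the output orders wrongly relative to $i$. The bounds on it in~\cite{DCT21,ZL23} involve the smallest gap between any two scores. Ours involves only the scores near $r_i$.

\begin{corollary}[\bf displacement bound]\label{cor:disp}
In the setting of Theorem~\ref{thm:U} or~\ref{thm:N}, w.h.p.
\[
\rho_i\le\frac{\#\{j\ne i:|r_i-r_j|\le C\varepsilon_i\}}{n-1}\qquad\text{for all }i,
\]
where $C$ is an absolute constant and, respectively,
\[
\varepsilon_i=\frac M\eta\sqrt{\frac{\log n}{pn}}+\frac{|r_i-\alpha|}{\theta^2}\qquad\text{or}\qquad
\varepsilon_i=\frac M\eta\sqrt{\frac{\lambda\log n}{pn}}+\Big(\frac1{\theta_N^2}+\sqrt{\frac{\log n}{\lambda pn}}\Big)|r_i-\gamma| .
\]
\end{corollary}

\subsection{Main technique: leave-one-out with empirical moments}

All these results come from one entrywise expansion, Theorem~\ref{thm:exp}. It says that the error of item $i$ is a weighted row sum of $\Delta$, plus a bias proportional to its centered score, plus a smaller remainder. The proof has three ingredients.

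First, we rescale row and column $i$ by $\bar D_{ii}^{-1/2}$ for the normalized algorithm. The triangle inequality for $|r_i-r_j|$ shows that the average expected degree is at most twice the smallest one, and it bounds the variances of all rescaled entries by a common value. For this reason no condition number appears.

Second, the usual leave-one-out argument bounds the largest entry of an eigenvector in terms of the largest entry of its leave-one-out copy. In a sparse graph this loses a logarithm. We bound an empirical sub-exponential norm in terms of itself instead. The recursion closes because deleting a typical item barely changes an empirical moment.

Third, the effect of an item on itself, through its neighbors, is multiplication by a real number. A large score therefore does not leak into the imaginary part of its own coordinate. We record this by measuring each coordinate by its distance to a thin neighborhood of a real segment. This keeps the coherence out of the noise term.

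\section{Comparison between Algorithm~\ref{alg:U} and~\ref{alg:N}}\label{s:comp}

\subsection{Equally spaced scores}

For the main example of~\cite{DCT21,ZL23} we can identify the constant in front of the rate.

\begin{theorem}\label{thm:const}
Let $r_k=k$ and $M=n$. Suppose that $\eta^2p\le0.99$ and $\eta^2pn/\log n\to\infty$. Then, with probability tending to one, the error of each algorithm is
\[
(1+o(1))\sqrt{\frac{2\mathcal V\log n}{\eta^2pn}},\qquad
\mathcal V=\frac{\int_0^1\omega(t)^2\big[\eta(1-\eta p)(1+t^2)+\frac43(1-\eta)\big]dt}{\big(\int_0^1\omega(t)\,dt\big)^2},
\]
where $\omega=1$ for $R_U$ and $\omega(t)=(2-\eta+\eta t^2)^{-1}$ for $R_N$.
\end{theorem}

For Algorithm~\ref{alg:U} we get $\mathcal V=\frac43(1-\eta^2p)$. At $n=1000$ and $\SNR=0.5$, $0.8$, $1.7$ the leading term is $0.93$, $0.57$, $0.24$; the simulations in~\cite{ZL23} report about $0.8$, $0.5$, $0.2$. For Algorithm~\ref{alg:N} with $\eta=1$ we get $\mathcal V=\frac4\pi(1-p)$, so that $R_N/R_U\to\sqrt{3/\pi}<1$ in probability.

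\subsection{Power-law scores}

The experiments in~\cite{ZL23} suggest that normalization helps on sparse graphs with skewed scores, although~\eqref{eq:old} points the other way. The advantage can be polynomial.

\begin{theorem}\label{thm:sep}
Fix $\nu\in(0,1/4]$, and let $r_k=k^{-\nu}$, $M=1$ and $\eta=1$. There are $c,C>0$, depending only on $\nu$, such that for large $n$ and $Cn^\nu\log n\le pn\le cn^{2\nu}$, w.h.p.
\[
R_N\le C\sqrt{\frac{n^\nu\log n}{pn}}\qquad\text{and}\qquad R_U>1 .
\]
\end{theorem}

For $\nu=1/4$, Algorithm~\ref{alg:N} is accurate with order $n^{5/4}\log n$ comparisons, while Algorithm~\ref{alg:U} still fails with a small multiple of $n^{3/2}$. The hypothesis $\SNR\gtrsim\lambda^{-3}$ of~\cite{ZL23} holds for no $p\le1$ in this example.

\appendix

\section{Proof of Theorems~\ref{thm:U} and~\ref{thm:N}: upper bounds}\label{s:A}

\subsection{The expected measurement matrix}\label{ss:exp}

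By scaling we take $M=1/2$, so $|H_{ij}|\le1$. Put $d=pn$ and $q=\lceil\log n\rceil$. We treat both algorithms at once by setting
\[
W=dI,\quad w_i=d\quad\text{(Algorithm~\ref{alg:U})},\qquad\quad W=D,\quad w_i=\bar D_{ii}\quad\text{(Algorithm~\ref{alg:N})}.
\]
Each algorithm solves $\mi H\psi=\xi W\psi$ for the largest $\xi$ and outputs a positive multiple of $W\Re\psi$. Define
\[
\ell=\min_i\sqrt{w_i},\qquad h_i=\frac{\ell}{\sqrt{w_i}}\le 1,\qquad m=\|h\|^2,\qquad \tr=r-\Big(\frac1m\sum_jh_j^2r_j\Big)\one .
\]
So $\tr$ is $r-\alpha\one$ or $r-\gamma\one$, respectively. Further, let
\[
s_*=\frac{\|h\circ\tr\|}{\sqrt m},\qquad v_0=h,\qquad v_1=\frac{h\circ\tr}{s_*},\qquad
\vartheta=\frac{\eta pms_*}{\ell},\qquad \tau_i=\frac{s_*}{\vartheta h_i}=\frac{\sqrt{w_i}}{\eta pm}.
\]
The vectors $v_0,v_1$ are orthogonal and have squared norm $m$. The Hermitian matrix
\[
\bar T=\frac{\mi}{\ell}\diag(h)\bar H\diag(h)=\frac{\mi\vartheta}{m}(v_1v_0^\top-v_0v_1^\top)
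\]
has nonzero eigenvalues $\pm\vartheta$, and its top eigenvector is $\bar u=v_1-\mi v_0$. The population eigenvector $\bar\phi_1$ or $\bar\psi_1$ is parallel to $h\circ\bar u$.

\begin{lemma}\label{lem:w}
For all $i,j$ and $v\in\{v_0,v_1\}$:
\begin{itemize}
\item[(a)] $\E|H_{ij}|\le(w_i+w_j)/n$ and $\bar D_{ii}\le w_i\le d$;
\item[(b)] $\sum_ih_i^{-2}\le2n$ and $n/2\le m\le n$;
\item[(c)] $\eta d|\tr_i|/2\le w_i\le2\ell^2+\eta d|\tr_i|$;
\item[(d)] $\vartheta^2\le8\ell^2$ and $\|h\circ v\|_\infty\le3\ell/\vartheta$.
\end{itemize}
\end{lemma}

\begin{proof}
For $i\neq j$ we have $\E|H_{ij}|=\eta p|r_i-r_j|+p(1-\eta)/4\le p$. Summing $|r_i-r_j|\le|r_i-r_k|+|r_j-r_k|$ over $k$ gives $n\E|H_{ij}|\le\bar D_{ii}+\bar D_{jj}$. This proves (a).

Part (b) and the upper bound in (c) are trivial for Algorithm~\ref{alg:U}. For Algorithm~\ref{alg:N} we have $w_i=\Phi(r_i)$, where $\Phi(x)=\eta p\sum_j|x-r_j|+p(1-\eta)(n-1)/4$ is convex and $\eta d$-Lipschitz. If $w_k=\ell^2$, then
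\[
\sum_iw_i\le nw_k+\eta d\sum_i|r_i-r_k|\le2n\ell^2 .
\]
Together with Cauchy--Schwarz this gives (b). Jensen's inequality gives $\Phi(\gamma)\le m^{-1}\sum_jh_j^2w_j\le2\ell^2$, and the upper bound in (c) follows. For both algorithms $h_j^2/m\le2/n$, so $\eta d|\tr_i|\le2\eta p\sum_j|r_i-r_j|\le2w_i$.

For (d), parts (b) and (c) give $\vartheta^2=\eta^2p^2m\sum_i\tr_i^2/w_i\le4mn^{-2}\sum_iw_i\le8\ell^2$. Hence $h_i^2\le1\le3\ell/\vartheta$. Also $h_i|v_{1i}|=\ell^2|\tr_i|/(w_is_*)\le2\ell^2/(\eta ds_*)\le2\ell/\vartheta$.
\end{proof}

For Algorithm~\ref{alg:U} we have $\vartheta=\theta/2$ and $\ell^2=pn$. For Algorithm~\ref{alg:N} we have $\vartheta^2=\theta_N^2m/(2n)$ and $\ell^2=\lambda pn/2$, so (b) and (d) give $\theta_N^2\le16\lambda pn$. The rest of~\eqref{eq:compare} follows from $\bar D_{ii}\le2pnM$ and from $\|r-\alpha\one\|\le\min\{\|r-\gamma\one\|,\sqrt nM\}$.

Under the assumption for the algorithm at hand, the quantity
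\[
\delta=\frac1\vartheta+\frac{\sqrt q}{\ell}+\frac1{\sqrt q}
\]
is as small as we wish, and $n\ge\ell^2$ is as large as we wish, once $C_0$ is large. No implied constant below depends on $C_0$. We choose constants so that each use of a concentration inequality fails with probability $O(n^{-20})$. We take union bounds over $O(n^3)$ such events.

\subsection{Proof of Theorems~\ref{thm:U} and~\ref{thm:N}}\label{ss:mainproof}

The noise is described by
\[
N=\ell^{-1}\diag(h)\Delta\diag(h),\qquad P=\ell^{-1}\diag(h)|H|\diag(h),\qquad\Omega=\diag(W_{ii}/w_i).
\]
Since $H_{ij}^2\le|H_{ij}|$, Lemma~\ref{lem:w}(a) gives
\begin{equation}\label{eq:entries}
|N_{ij}|,\ P_{ij}\le\frac{2h_ih_j}{\ell},\qquad \E N_{ij}^2,\ \E P_{ij}^2\le\frac{\ell^2\,\E|H_{ij}|}{w_iw_j}\le\frac2n .
\end{equation}
With $\psi=h\circ u$ and $\hz=\xi\ell$, the eigenvalue equation becomes $\hz\,\Omega u=(\bar T+\mi N)u$. The next two lemmas are proved in Section~\ref{ss:l2}.

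\begin{lemma}\label{lem:noise}
There is an absolute constant $C_1$ such that w.h.p., for $v\in\{v_0,v_1\}$,
\[
\|N\|\le C_1,\qquad\|\Omega-I\|\lesssim\frac{\sqrt q}\ell,\qquad\|(\Omega-I)v\|\lesssim\frac{\sqrt n}{\vartheta},\qquad|v_0^\top(\Omega-I)v_1|\lesssim\frac{\sqrt{nq}}{\ell}.
\]
For each fixed vector $x$, w.h.p.\ $|x^\top Nv_0|\lesssim\sqrt q\,\|x\|$. Also, w.h.p.\ $\|Nv_0\|_\infty\lesssim\sqrt q$.
\end{lemma}

\begin{lemma}\label{lem:l2}
W.h.p.\ the top eigenvalue is simple, $|\hz-\vartheta|\lesssim1$, and $u$ can be normalized by $v_0^\top u=-\mi m$. With $\beta=\beta_1+\mi\beta_2=v_1^\top u/m$ we then have
\[
\|u-\bar u\|\lesssim\frac{\sqrt n}{\vartheta},\qquad|\beta-1|\lesssim\frac1\vartheta,\qquad|\beta_2|\lesssim\frac1{\vartheta^2}+\frac1\ell\sqrt{\frac qn}.
\]
\end{lemma}

\paragraph{Error decomposition.} Since $\one^\top\psi=v_0^\top u=-\mi m$, this normalization has the phase used by the algorithms. Write $u=a-\mi g$ with $a,g$ real. The eigenvalue equation reads $(\hz\,\Omega-\mi N)u=\vartheta(v_1-\mi\beta v_0)$, that is,
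\begin{equation}\label{eq:reim}
\hz\,\Omega a=\vartheta(v_1+\beta_2v_0)+Ng,\qquad \hz\,\Omega g=\vartheta\beta_1v_0-Na .
\end{equation}
The vector with entries $\hr_i=\hz\,\tau_i\Omega_{ii}a_i$ is a positive multiple of $W\Re\psi$. By~\eqref{eq:reim} its error is
\begin{equation}\label{eq:e}
e:=\hr-\tr=\beta_2s_*\one+\tau\circ Ng .
\end{equation}
Let $N_i$ be the $i$-th row of $N$. The following expansion is proved in Sections~\ref{ss:loo} and~\ref{ss:expproof}.

\begin{theorem}\label{thm:exp}
W.h.p., for all $i$,
\begin{equation}\label{eq:exp}
e_i=\tau_i(Nv_0)_i+\frac{\|N_i\|^2}{\vartheta^2}\tr_i+O\Big(\delta\sqrt q\,\tau_i+\Big(\frac{\delta}{\vartheta^2}+\frac1{\ell^2}\Big)|\tr_i|\Big).
\end{equation}
Moreover, $\|h\circ(u-\bar u)\|_\infty\lesssim\sqrt q\,\vartheta^{-1}\|h\circ\bar u\|_\infty$.
\end{theorem}

\begin{proof}[\bf Proof of Theorems~\ref{thm:U} and~\ref{thm:N}]
We have $\|h\circ\bar u\|^2\ge\sum_ih_i^4\ge m^2/n\ge n/4$. By Lemma~\ref{lem:l2}, $\|h\circ u\|/\|h\circ\bar u\|=1+O(1/\vartheta)$. So the eigenvector bounds follow from the last claim of Theorem~\ref{thm:exp}. Next, \eqref{eq:exp} and $\vartheta\lesssim\ell$ give
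\begin{equation}\label{eq:item}
|e_i|\lesssim\sqrt q\,\tau_i+|\tr_i|/\vartheta^2 .
\end{equation}
Since $\tau_i\le2\sqrt{w_i}/(\eta d)$, this is the bound on individual items in both theorems.

It remains to bound the relative error $R$, which is $R_U$ or $R_N$. Put
\[
s=\|\tr\|/\sqrt n,\qquad L=\|\tr\|_\infty,\qquad\chi=\|\tr\|/\|\hr\| .
\]
Then $s_*\le\sqrt2s\le\sqrt2L$ and $R\le\chi\|e\|_\infty/L+|\chi-1|$.

\emph{The bound $\sqrt q/\vartheta$.} Lemma~\ref{lem:w}(c) gives
\begin{equation}\label{eq:tau}
\tau_i\le\frac{w_i}{\eta pm\ell}\le\frac{2s_*}{\vartheta}+\frac{2|\tr_i|}{\ell}.
\end{equation}
Hence $\|e\|_\infty\lesssim L\sqrt q/\vartheta$. On the indices with $\tau_i\le4s_*/\vartheta$, we bound $e$ by~\eqref{eq:e} and $\|Ng\|\lesssim\sqrt n$. On the other indices $\tau_i\le4|\tr_i|/\ell$, and we use~\eqref{eq:item}. This gives $\|e\|\lesssim(1/\vartheta+\sqrt q/\ell)\|\tr\|$. Therefore $\chi\in[1/2,2]$, $|\chi-1|\lesssim\sqrt q/\vartheta$, and $R\lesssim\sqrt q/\vartheta$.

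\emph{The bound $\cR$.} Since $h_j^2/m\le2/n$, we have $|\gamma-\alpha|\le\sqrt{2/n}\,\|r-\alpha\one\|$. Hence $s\asymp\|r-\alpha\one\|/\sqrt n$. Also $L\asymp\max_ir_i-\min_ir_i\asymp\|r-\alpha\one\|_\infty$. It follows that
\begin{equation}\label{eq:sizes}
\vartheta\gtrsim\theta,\qquad\tau_i\lesssim\frac1{\eta\sqrt d}\asymp\frac s\theta,\qquad
\cR_1\asymp\frac{s\sqrt q}{L\theta}\gtrsim\sqrt{\frac qd}+\frac1\theta\sqrt{\frac qn},\qquad|\beta_2|\lesssim\cR .
\end{equation}
So~\eqref{eq:item} gives $\|e\|_\infty\lesssim L\cR$, and~\eqref{eq:e} gives $\|e\|\lesssim\sqrt n\,s/\theta$. The vector $x=\tau\circ\tr$ is deterministic, and $\|x\|\lesssim\sqrt n\,s^2/\theta$. By~\eqref{eq:e},
\begin{equation}\label{eq:chi}
ns^2(\chi^{-2}-1)=\|e\|^2+2\beta_2s_*\one^\top\tr+2x^\top Ng .
\end{equation}
By Lemmas~\ref{lem:noise} and~\ref{lem:l2}, $|x^\top Nv_0|\lesssim ns^2\cR_1$ and $|x^\top N(g-v_0)|\lesssim ns^2/\theta^2$. Since $|\one^\top\tr|\le ns$, all terms in~\eqref{eq:chi} are $O(ns^2\cR)$. Thus $|\chi-1|\lesssim\cR$ and $R\lesssim\cR$.
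\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:disp}]
By~\eqref{eq:item}, and~\eqref{eq:tau} for Algorithm~\ref{alg:N}, we have $|e_j|\le C'\varepsilon_j$ for all $j$. For large $C_0$ we also have $C'|\varepsilon_j-\varepsilon_i|\le|r_i-r_j|/2$. If $i$ and $j$ are tied or ordered wrongly, then $|r_i-r_j|\le|e_i|+|e_j|\le2C'\varepsilon_i+|r_i-r_j|/2$.
\end{proof}

\subsection{Proof of Lemmas~\ref{lem:noise} and~\ref{lem:l2}}\label{ss:l2}

\begin{proof}[\bf Proof of Lemma~\ref{lem:noise}]
Put $\widetilde P=P-\E P$. Theorem~\ref{thm:bvh}, \eqref{eq:entries} and $q\le\ell^2$ give $\|N\|,\|\widetilde P\|\le C_1$. The sum $x^\top Nv_0=\sum_{i<j}N_{ij}(x_ih_j-x_jh_i)$ has variance $O(\|x\|^2)$ and terms of size $O(\|x\|/\ell)$. Theorem~\ref{thm:bern} bounds it by $O(\sqrt q\|x\|)$. Taking $x$ to be each coordinate vector bounds $\|Nv_0\|_\infty$.

The claims on $\Omega$ concern only Algorithm~\ref{alg:N}. The degree $D_{ii}$ is a sum of independent terms in $[0,1]$ with mean $w_i\ge\ell^2$, so $|\Omega_{ii}-1|\lesssim\sqrt q/\ell$. Moreover,
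\[
\Omega_{ii}-1=\frac{h_i}{\ell}\sum_j\widetilde P_{ij}h_j^{-1}.
\]
By Lemma~\ref{lem:w}(b) and (d), $\|(\Omega-I)v\|\le\ell^{-1}\|h\circ v\|_\infty C_1\sqrt{2n}\lesssim\sqrt n/\vartheta$. Finally, let $x_i=h_i^2v_{1i}/\ell$, so that $\|x\|\le\sqrt n/\ell$. Then $v_0^\top(\Omega-I)v_1=\sum_{i<j}\widetilde P_{ij}(x_i/h_j+x_j/h_i)$. By~\eqref{eq:entries} and Lemma~\ref{lem:w}(b), this sum again has variance $O(\|x\|^2)$ and terms of size $O(\|x\|/\ell)$. So it is $O(\sqrt q\|x\|)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:l2}]
The pair $(\hz,\Omega^{1/2}u)$ is the top eigenpair of $T=\Omega^{-1/2}(\bar T+\mi N)\Omega^{-1/2}$. By Lemma~\ref{lem:noise}, $\|T-\bar T\|\lesssim\delta\vartheta$. Weyl's inequality gives $\hz\in[0.9\vartheta,1.1\vartheta]$, and all other eigenvalues are at most $\vartheta/2$. Also
\[
\|(T-\vartheta I)\Omega^{1/2}\bar u\|=\|\Omega^{-1/2}(\mi N\bar u-\vartheta(\Omega-I)\bar u)\|\lesssim\sqrt n .
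\]
Expand $\Omega^{1/2}\bar u$ in an eigenbasis of $T$. Its component orthogonal to the top eigenvector has norm $O(\sqrt n/\vartheta)$, and $|\hz-\vartheta|\lesssim1$. So some choice of $u$ satisfies $\|u-\bar u\|\lesssim\sqrt n/\vartheta$. As $v_0^\top\bar u=-\mi m$, the required normalization multiplies it by $1+O(1/\vartheta)$. The bound on $\beta-1$ follows from $v_1^\top\bar u=m$.

Multiply the first equation of~\eqref{eq:reim} by $v_0^\top$. Using $v_0^\top a=0$ and $v_0^\top Nv_0=0$, we get
\[
\vartheta m\beta_2=\hz\,v_0^\top(\Omega-I)v_1+\hz\,v_0^\top(\Omega-I)(a-v_1)-v_0^\top N(g-v_0)=O\Big(\frac{\vartheta\sqrt{nq}}{\ell}+\frac n\vartheta\Big).\qedhere
\]
\end{proof}

\subsection{The leave-one-out estimate}\label{ss:loo}

Fix a deterministic $z\in[\vartheta/2,2\vartheta]$ and a vector $v\in\{v_0,v_1\}$. In this subsection $v_j$ denotes the $j$-th entry of $v$.

\paragraph{Auxiliary vectors.} For $V\subseteq[n]$, let $N^V$ and $v_V$ be the restrictions of $N$ and $v$ to $V$. Let $\Omega^V=I$ for Algorithm~\ref{alg:U}, and
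\[
\Omega^V=\diag\Big(\max\Big\{\frac12,\ \frac1{w_j}\sum_{k\in V}|H_{jk}|\Big\}\Big)_{j\in V}
\]
for Algorithm~\ref{alg:N}. On the event $\mathcal G_V=\{\|N^V\|\le C_1\}$, the Hermitian matrix $A^V=\Omega^V-\mi N^V/z$ satisfies $A^V\succeq I/4$. Note that $\mathcal G_V$ implies $\mathcal G_{V'}$ for $V'\subseteq V$. Put $y^V=(A^V)^{-1}v_V$ on $\mathcal G_V$ and $y^V=0$ otherwise. We extend vectors by zero outside $V$. Then $\|y^V\|\le4\sqrt n$ always, and $y^V$ depends only on the comparisons inside $V$.

Let $b_j=1/(\ell h_j)$, so that $\|b\|^2\le2n/\ell^2$. Let $\Pi$ be the nearest-point projection onto the convex set
\[
\prod_{j=1}^n\big\{tv_j+\omega:\ t\in[0,4],\ \omega\in\mathbb C,\ |\omega|\le b_j\big\}.
\]
It acts coordinatewise and fixes $0$ and $v_V$. Both $\Pi$ and $\mathrm{id}-\Pi$ are $1$-Lipschitz. Define
\[
f^V=y^V-\Pi y^V,\qquad F_t^V=\frac1n\sum_j|f_j^V|^t,\qquad K^V=\max_{t\in\{2,\dots,q\}}\frac{(F_t^V)^{1/t}}{t}.
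\]
Since $n^{1/q}\le3$, we have $\|f^V\|_\infty\le3qK^V$. Hence $F_k^V\le(3kK^V)^k$ for all integers $k\ge2$.

\begin{lemma}\label{lem:K}
For every $V\subseteq[n]$ we have $(\E(K^V)^q)^{1/q}\lesssim\delta$.
\end{lemma}

We prepare the proof with two sets of estimates.

\paragraph{Removing one item.} Fix $i\in V$. Put $V'=V\setminus\{i\}$, and write $y',f',K'$ for $y^{V'},f^{V'},K^{V'}$. Define
\[
\bn=(N_{ij})_{j\in V'},\qquad Q=\Big(\sum_{j\in V'}P_{ij}^2|y'_j|^2\Big)^{1/2},\qquad\zeta_i=|\bn^\top y'|+b_i(Q-8)_+ .
\]
Work on $\mathcal G_V$, and let $B\succeq I/4$ be the principal submatrix of $A^V$ on $V'$. Put
\[
Y_i=\bn^\top B^{-1}v_{V'},\qquad\kappa_i=\bn^\top B^{-1}\bn .
\]
As $B$ is Hermitian and $\bn$ is real, $\kappa_i$ is real and lies in $[0,4C_1^2]$. Block elimination gives
\begin{equation}\label{eq:schur}
y_i^V=\frac{v_i+\mi Y_i/z}{\Omega^V_{ii}-\kappa_i/z^2},\qquad (y^V)_{V'}=B^{-1}v_{V'}-\frac{\mi\,y_i^V}{z}B^{-1}\bn .
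\end{equation}
The denominator is a Schur complement of $A^V$, so it is at least $1/4$.

We have $B=A^{V'}+\Lambda$, where $\Lambda$ is diagonal and $0\le\Lambda_{jj}\le|H_{ij}|/w_j=b_ih_jP_{ij}$. Since $B^{-1}v_{V'}-y'=-B^{-1}\Lambda y'$,
\begin{equation}\label{eq:Y}
\|B^{-1}v_{V'}-y'\|\le4b_iQ,\qquad|Y_i-\bn^\top y'|\le4C_1b_iQ .
\end{equation}
Thus $|Y_i|\lesssim\zeta_i+b_i$. By~\eqref{eq:schur}, $y_i^V$ is within $4|Y_i|/z$ of the segment $[0,4]v_i$. So $|f_i^V|\le(4|Y_i|/z-b_i)_+$. As $z$ is large, we conclude that on $\mathcal G_V$
\begin{equation}\label{eq:step}
|f_i^V|\le C_2\delta\zeta_i,\qquad\|f^V-f'\|\le\|y^V-y'\|\lesssim|v_i|+b_i+\zeta_i,
\end{equation}
where $C_2\ge1$ is an absolute constant.

\paragraph{Concentration of one row.} Let $\|\cdot\|_t'$ be the $L^t$-norm conditional on the comparisons inside $V'$, and let $2\le t\le q$. If the vector $x$ depends only on those comparisons, Theorem~\ref{thm:bern} and~\eqref{eq:entries} give
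\begin{equation}\label{eq:row1}
\|\bn^\top x\|_t'\lesssim\sqrt{t/n}\,\|x\|+(t/\ell)\|h\circ x\|_\infty .
\end{equation}
We claim that also
\begin{equation}\label{eq:row2}
\|\bn^\top f'\|'_t\lesssim\sqrt t\,K',\qquad\|b_i(Q-8)_+\|_t'\lesssim\sqrt t\,(\vartheta^{-1}+K').
\end{equation}
For the first bound, $\sum_j|f_j'|^k\,\E|N_{ij}|^k\le2(2/\ell)^{k-2}(3kK')^k$ for all $k\ge2$, and $k^k\le3^kk!$. So Theorem~\ref{thm:bern} gives the bound $O(K'(\sqrt t+t/\ell))$, and $t\le\ell^2$.

For the second bound, $Q^2$ is conditionally a sum of independent terms in $[0,\varrho^2]$, where $\varrho=2h_i\|h\circ y'\|_\infty/\ell$. Its mean is at most $32$. By Theorem~\ref{thm:bern}, $Q^2\le64+O(\varrho^2x)$ with probability at least $1-2\exp(-x)$, for every $x>0$. Hence $\|(Q-8)_+\|_t'\lesssim\varrho\sqrt t$. By Lemma~\ref{lem:w}(d),
\[
b_i\varrho\lesssim\ell^{-2}(\ell/\vartheta+1/\ell+qK')\lesssim\vartheta^{-1}+K' .
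\]
This proves~\eqref{eq:row2}. Finally, apply~\eqref{eq:row1} to $x=\Pi y'$, for which $\|x\|\le4\sqrt n$ and $\|h\circ x\|_\infty\lesssim\ell$. We obtain
\begin{equation}\label{eq:zeta}
\|\zeta_i\|_t'\lesssim t(1+K').
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:K}]
Let $\mathsf K=\max_V(\E(K^V)^q)^{1/q}$. It is finite because the $y^V$ are bounded. Fix a nonempty $V$ and $t\in\{2,\dots,q\}$, and put
\[
S=C_2\delta\big(1+\max_{i\in V}\zeta_i\big),\qquad J=\{i\in V:|v_i|+b_i\le n^{1/4}\}.
\]
The set $J$ is deterministic, and $|V\setminus J|\lesssim\sqrt n$ because $\|v\|,\|b\|\lesssim\sqrt n$. On $\mathcal G_V$, \eqref{eq:step} gives $\|f^V\|_\infty\le S$. For $i\in J$ it also gives $\|f^V-f^{V\setminus\{i\}}\|\lesssim n^{1/4}\sqrt q\,S$, since $\delta\ge q^{-1/2}$. By convexity of $x\mapsto x^t$ and Cauchy--Schwarz,
\[
F_t^V-F_t^{V\setminus\{i\}}\le tS^{t-1}n^{-1/2}\|f^V-f^{V\setminus\{i\}}\|\lesssim q^2n^{-1/4}S^t\qquad(i\in J).
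\]

Suppose that $F_t^V>n^{-1/5}S^t$; this forces $\mathcal G_V$. As $n$ is large, $F_t^{V\setminus\{i\}}\ge(1-1/q)F_t^V$ for all $i\in J$. Hence
\[
(F_t^V)^{q/t-1}\le3\big(tK^{V\setminus\{i\}}\big)^{q-t}\qquad(i\in J).
\]
The indices outside $J$ contribute $O(n^{-1/2}S^t)\le F_t^V/2$ to $F_t^V$. So $F_t^V\le\frac2n\sum_{i\in J}(C_2\delta\zeta_i)^t$. Multiplying these two bounds, and adding a term for the case $F_t^V\le n^{-1/5}S^t$, we find that always
\[
(F_t^V)^{q/t}\le\big(n^{-1/(5t)}S\big)^q+\frac6n\sum_{i\in J}(C_2\delta\zeta_i)^t\big(tK^{V\setminus\{i\}}\big)^{q-t}.
\]

We now take expectations. By~\eqref{eq:zeta} and H\"older's inequality, there is an absolute constant $C$ with
\[
\E\big[\zeta_i^t(K^{V\setminus\{i\}})^{q-t}\big]\le(Ct)^t(1+\mathsf K)^t\,\mathsf K^{q-t}.
\]
The case $t=q$ and $n^{1/q}\le3$ give $(\E S^q)^{1/q}\lesssim\delta q(1+\mathsf K)$. The factor $q$ is cancelled by $\sup_{t>0}t^{-1}n^{-1/(5t)}\lesssim1/q$. Use $(K^V)^q\le\sum_{t=2}^qt^{-q}(F_t^V)^{q/t}$ and $q\le2^q$, and maximize over $V$. We get
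\[
\mathsf K^q\le X^q+6\sum_{t=2}^qX^t\,\mathsf K^{q-t},\qquad X=C_3\delta(1+\mathsf K)>0,
\]
with an absolute constant $C_3$. If $X\le\mathsf K/4$, the right side is at most $(\frac1{16}+\frac12)\mathsf K^q$, which is impossible. So $\mathsf K<4C_3\delta(1+\mathsf K)$. As $\delta$ is small, $\mathsf K\lesssim\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}: the entrywise expansion}\label{ss:expproof}

Take $V=[n]$. On the event of Lemma~\ref{lem:noise}, $\mathcal G_V$ holds and $\Omega^V=\Omega$.

\paragraph{Estimation of $Y_i$.} Fix $z$, $v$ and $i$ as in Section~\ref{ss:loo}. Lemma~\ref{lem:K} and Markov's inequality give $K'\lesssim\delta$ w.h.p. Lemma~\ref{lem:noise} and $\|\Lambda\|\le\ell^{-2}$ give $\|A^{V'}-I\|\lesssim\delta$, and so
\[
\|\Pi y'-v_{V'}\|\le\|y'-v_{V'}\|\lesssim\delta\sqrt n .
\]
These two conclusions depend only on the comparisons inside $V'$, and we condition on those comparisons. By the definition of $\Pi$, the $j$-th entry of $\Im\Pi y'$ is at most $b_j$ in absolute value, and $\|h\circ(\Pi y'-v_{V'})\|_\infty\lesssim1+\|h\circ v\|_\infty$. Apply~\eqref{eq:row1} and~\eqref{eq:row2} with $t=q$, and then Markov's inequality. As $q/\ell\le\delta\sqrt q$, we get w.h.p.
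\[
|\bn^\top f'|+b_i(Q-8)_++|\bn^\top\Im\Pi y'|\lesssim\delta\sqrt q,\qquad
|\bn^\top(\Pi y'-v_{V'})|\lesssim\delta\sqrt q\,(1+\|h\circ v\|_\infty).
\]
Together with~\eqref{eq:Y}, this gives
\begin{equation}\label{eq:Yfinal}
|\Im Y_i|\lesssim\delta\sqrt q+b_i,\qquad|Y_i-(Nv)_i|\lesssim\delta\sqrt q\,(1+\|h\circ v\|_\infty)+b_i .
\end{equation}
Take a union bound over $i$, $v$ and a grid of mesh $1/n$ in $[\vartheta/2,2\vartheta]$. The grid has $O(n^{3/2})$ points. On $\mathcal G_V$ we have $|\partial_zY_i|\lesssim\sqrt n$, and $\delta\sqrt q\ge1$. So~\eqref{eq:Yfinal} holds for all $z$ in the interval at once, and in particular for $z=\hz$.

\paragraph{Estimation of $Ng$.} Let $z=\hz$, and write $Y_i^0,Y_i^1$ for $Y_i$ with $v=v_0,v_1$. We have $A^Vu=(\vartheta/\hz)(v_1-\mi\beta v_0)$. The second identity in~\eqref{eq:schur} gives, by linearity,
\[
(Nu)_i=\frac{\vartheta}{\hz}(Y_i^1-\mi\beta Y_i^0)-\frac{\mi\kappa_i}{\hz}u_i .
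\]
Take imaginary parts, recalling that $\kappa_i$ is real. By~\eqref{eq:Yfinal} and Lemmas~\ref{lem:noise} and~\ref{lem:l2},
\[
(Ng)_i=\frac\vartheta\hz\big(\Re(\beta Y_i^0)-\Im Y_i^1\big)+\frac{\kappa_ia_i}{\hz}=(Nv_0)_i+\frac{\kappa_ia_i}{\hz}+O(\delta\sqrt q+b_i).
\]
Since $\|B-I\|\lesssim\delta$, we have $\kappa_i=\|N_i\|^2+O(\delta)$. Substitute $a_i$ from~\eqref{eq:reim} and solve for $(Ng)_i$, whose coefficient on the right is $O(\vartheta^{-2})$. This yields
\[
(Ng)_i=(Nv_0)_i+\frac{\|N_i\|^2+O(\delta)}{\vartheta}\,v_{1i}+O(\delta\sqrt q+b_i).
\]
Insert this into~\eqref{eq:e}. We have $\tau_iv_{1i}=\tr_i/\vartheta$ and $|\beta_2|s_*\lesssim s_*/\vartheta\le\tau_i$. By Lemma~\ref{lem:w}(c),
\[
\tau_ib_i=\frac{w_i}{\eta pm\ell^2}\le2\tau_i+\frac{2|\tr_i|}{\ell^2}.
\]
Since $\delta\sqrt q\ge1$, this proves~\eqref{eq:exp}.

\paragraph{Estimation of the eigenvector.} Let $\Gamma=\|h\circ\bar u\|_\infty$. Some $h_i$ equals $1$, so $\Gamma\ge\max\{1,\|h\circ v_1\|_\infty\}$. By~\eqref{eq:row1} with $t=q$, w.h.p.\ $\|Nv_1\|_\infty\lesssim\sqrt q\,\Gamma$. As $h_ib_i\le1$, \eqref{eq:Yfinal} gives $h_i(|Y_i^0|+|Y_i^1|)\lesssim\sqrt q\,\Gamma$. The first identity in~\eqref{eq:schur} gives
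\[
u_i=\frac{\vartheta}{\hz}\cdot\frac{v_{1i}-\mi\beta h_i+\mi(Y_i^1-\mi\beta Y_i^0)/\hz}{\Omega_{ii}-\kappa_i/\hz^{\,2}} .
\]
Hence $h_i|u_i-\bar u_i|\lesssim(\sqrt q/\ell+\sqrt q/\vartheta)\Gamma\lesssim\sqrt q\,\Gamma/\vartheta$. \qed

\section{Proof of Theorems~\ref{thm:lower}, \ref{thm:const} and~\ref{thm:sep}: lower bounds}\label{s:B}

We keep the notation of Appendix~\ref{s:A}. The first lemma shows that the leading term of~\eqref{eq:exp} is large for some item.

\begin{lemma}\label{lem:max}
For all $c,\varepsilon\in(0,1)$, the following holds once $\delta$ is small enough in terms of $c$ and $\varepsilon$. Let $J\subseteq[n]$ be deterministic with $\sqrt n\le|J|\le n/q$. Suppose that $\Var(Nv_0)_i\ge\sigma^2\ge c$ for all $i\in J$. Then w.h.p., for both signs,
\[
\max_{i\in J}\pm(Nv_0)_i\ge(1-\varepsilon)\sigma\sqrt{2\log|J|}.
\]
\end{lemma}

\begin{proof}
Split $(Nv_0)_i=\sum_{j\in J}N_{ij}h_j+\sum_{j\notin J}N_{ij}h_j$. The first sum has variance at most $2/q$. By Theorem~\ref{thm:bern} it is $O(1+q/\ell)=O(\delta\sqrt q)$ for all $i$, w.h.p. The second sums are independent for $i\in J$. Their variances lie in $[\sigma^2-2/q,2]$ and their terms are bounded by $2/\ell$. By Theorem~\ref{thm:kol}, each exceeds $(1-\varepsilon/2)\sigma\sqrt{2\log|J|}$ with probability at least $|J|^{-1+\varepsilon/2}$. The probability that none does is at most $\exp(-n^{\varepsilon/4})$. The other sign is identical.
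\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).} If $\eta\le0.99$, then $w_i\asymp d$ and $\Var H_{ij}\asymp p$ for $i\ne j$. Hence $h_i\asymp1$, $\vartheta\asymp\theta$, $\tau_i\asymp s/\theta$ and $\Var(Nv_0)_i\asymp1$.

At least $3n/4$ items have $|\tr_i|\le2s$. Sort them by score and cut them into groups of size $\lceil\sqrt n\rceil$. In some group $J$ the scores differ by $O(s/\sqrt n)$, which is $O(s/\theta)$ by~\eqref{eq:compare}. For $i\in J$, \eqref{eq:exp} reads $e_i=\tau_i\big((Nv_0)_i+O(\delta\sqrt q)\big)$. By Lemma~\ref{lem:max}, there are $i,j\in J$ with
\[
\hr_i-\hr_j\gtrsim\sqrt q\,s/\theta,\qquad|\tr_i-\tr_j|\lesssim s/\theta .
\]
As $\chi\ge1/2$ and $q$ is large, $\|\chi\hr\pm\tr\|_\infty\gtrsim\sqrt q\,s/\theta\asymp L\cR_1$ for both signs.

\paragraph{Part (b).} The upper bounds are Theorems~\ref{thm:U} and~\ref{thm:N}. By part (a), it suffices to prove $R\gtrsim\theta^{-2}$ when $\cR_1\le c_0\theta^{-2}$. Put $\varepsilon=c_0+\delta$. The implied constants in the rest of this proof do not depend on $c_0$.

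We have $h_i=1+O(\eta)$, so $m=(1+O(\eta))n$, $s_*=(1+O(\eta))s$ and $\tau_i=(1+O(\eta))s/\vartheta$. Also $\Var H_{ij}=p(1/12+O(\eta))$ for $i\ne j$. Hence $n\E N_{ij}^2=\varsigma+O(\eta)$, where $\varsigma=d/(12\ell^2)\in[1/12,1]$.

For a fixed unit vector $y$, the norm $\|Ny\|$ is a convex $\sqrt2$-Lipschitz function of $(N_{ij})_{i<j}$, and $\E\|Ny\|^2=\varsigma+O(\varepsilon)$. Theorem~\ref{thm:tal} shows that w.h.p.
\begin{equation}\label{eq:three}
\|N_i\|^2,\quad\|Nv_0\|^2/n,\quad\|Nv_1\|^2/n\quad\text{all equal }\varsigma+O(\varepsilon).
\end{equation}

We evaluate the three terms of~\eqref{eq:chi}. By~\eqref{eq:sizes}, both $|\beta_2|$ and $\|\Omega-I\|$ are $O(\vartheta^{-2})$. So~\eqref{eq:e} gives $\|e-(s/\vartheta)Nv_0\|\lesssim\varepsilon\sqrt n\,s/\vartheta$, and
\[
\|e\|^2=ns^2\vartheta^{-2}(\varsigma+O(\varepsilon)).
\]
Next, $\one^\top\tr=\sum_i(1-h_i^2)\tr_i=O(\eta ns)$, so the second term is $O(\varepsilon ns^2\vartheta^{-2})$. For the third term, the second equation of~\eqref{eq:reim} and the definition $x=\tau\circ\tr$ give
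\[
\Big\|g-\frac{\vartheta\beta_1}{\hz}v_0+\frac{Nv_1}{\vartheta}\Big\|\lesssim\frac{\sqrt n}{\vartheta^2},\qquad
\Big\|x-\frac{s^2}{\vartheta}v_1\Big\|\lesssim\frac{\eta\sqrt n\,s^2}{\vartheta}.
\]
Recall that $|x^\top Nv_0|\lesssim ns^2\cR_1$, and note that $-v_1^\top N^2v_1=\|Nv_1\|^2$. Hence $x^\top Ng=ns^2\vartheta^{-2}(\varsigma+O(\varepsilon))$. Altogether,
\[
\chi^{-2}=1+(3\varsigma+O(\varepsilon))\vartheta^{-2}.
\]

Choose $i$ with $|\tr_i|=L$. Both $\sqrt q\,\tau_i/L$ and $\ell^{-2}$ are $O(\cR_1)$. So~\eqref{eq:exp} and~\eqref{eq:three} give $\hr_i/\tr_i=1+(\varsigma+O(\varepsilon))\vartheta^{-2}$. Therefore
\[
\chi\hr_i/\tr_i=1-(\varsigma/2+O(\varepsilon))\vartheta^{-2}.
\]
For small $\varepsilon$ this is at distance $\gtrsim\theta^{-2}$ from both $1$ and $-1$. \qed

\subsection{Proof of Theorem~\ref{thm:const}}

By symmetry $\gamma=\alpha$. After scaling to $M=1/2$ we have $\tr_k=t_k/4$, where $t_k=(2k-n-1)/n$. Uniformly in $j\ne k$,
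\[
\bar D_{kk}=(1+o(1))\frac d8(2-\eta+\eta t_k^2),\qquad
\Var H_{jk}=\frac p{16}\Big[\eta(1-\eta p)(t_j-t_k)^2+\frac43(1-\eta)\Big].
\]
So $h_k\asymp1$, $\vartheta\asymp\theta\asymp\eta\sqrt d$, $\delta\to0$, and both assumptions hold for large $n$. By Section~\ref{ss:mainproof}, $|\chi-1|\lesssim\|e\|/\|\tr\|\lesssim1/\theta$. Thus~\eqref{eq:exp} gives
\[
R=(4+o(1))\max_k|G_k|+o(\sqrt q/\theta),\qquad G_k=\tau_k(Nv_0)_k=\frac1{\eta pm}\sum_jh_j^2\Delta_{kj}.
\]
Riemann sums give $16\eta^2d\Var G_k=\mathcal V_k+o(1)$. Here $\mathcal V_k$ is $\mathcal V$ with $1+t^2$ replaced by $t_k^2+t^2$; the cross term vanishes because $\omega$ is even. We have $\mathcal V_k\le\mathcal V$ and $\mathcal V\gtrsim1-\eta^2p\ge0.01$.

The terms of $G_k$ are $O(1/(\eta d))$, and $q/d\to0$. Theorem~\ref{thm:bern} and a union bound therefore give
\[
4\max_k|G_k|\le(1+o(1))\sqrt{2\mathcal V\log n/(\eta^2d)}
\]
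with probability tending to one. For the reverse inequality, apply Lemma~\ref{lem:max} to the $\lfloor n/q\rfloor$ items with the largest scores. For these items $\mathcal V_k=\mathcal V+o(1)$ and $\tau_k=(1+o(1))\tau_n$. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

Here $M=1$, and constants may depend on $\nu$. Riemann sums give $\|r-\alpha\one\|\asymp n^{1/2-\nu}$, $\mu\asymp n^\nu$ and $\lambda\asymp n^{-\nu}$.

\paragraph{Algorithm~\ref{alg:N}.} The function $x\mapsto\|r-x\one\|_1$ is minimized at one of the scores, so $\|r-\gamma\one\|_1\ge\lambda n$. By Lemma~\ref{lem:w}(b), $\sum_i\bar D_{ii}\le2\lambda pn^2$. Cauchy--Schwarz gives
\[
\theta_N^2\ge p^2n\,\frac{\|r-\gamma\one\|_1^2}{\sum_i\bar D_{ii}}\ge\frac{\lambda pn}{2}.
\]
The bound on $R_N$ now follows from Theorem~\ref{thm:N}.

\paragraph{Algorithm~\ref{alg:U}.} W.h.p.\ every item takes part in between $d/2$ and $2d$ comparisons. The spectrum of $\mi H$ is symmetric, so its top eigenvalue is $\sigma=\|H\|$. The first row shows that $\sigma\ge(1-2^{-\nu})\sqrt{d/2}$.

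Let $H''$ be the principal submatrix of $H$ on the indices $k>k_0$. The differences of these scores are at most $k_0^{-\nu}$. By Theorem~\ref{thm:bvh} and $\|\bar H\|\asymp dn^{-\nu}\le\sqrt{cd}$, w.h.p.\ $\|H''\|\lesssim(k_0^{-\nu}+\sqrt c)\sqrt d$. Fix $k_0$ large, depending on $\nu$, so that $\|H''\|\le\sigma/2$ for all small $c$. Split $\phi_1=(\phi',\phi'')$ at $k_0$. The eigenvalue equation gives $\sigma\|\phi''\|\le\sigma\|\phi'\|+\frac\sigma2\|\phi''\|$. Hence $\|\phi'\|^2\ge1/5$ and $\|\phi_1\|_\infty\ge(5k_0)^{-1/2}$.

Suppose that $R_U\le1$. Then $\|\Re\phi_1\|_\infty\le2\mu/\sqrt n\lesssim n^{\nu-1/2}$. Since $\sigma\Im\phi_1=H\Re\phi_1$,
\[
\|\Im\phi_1\|_\infty\le\frac{2d}{\sigma}\|\Re\phi_1\|_\infty\lesssim\sqrt d\,n^{\nu-1/2}\le\sqrt c\,n^{2\nu-1/2}\le\sqrt c .
\]
For small $c$ and large $n$ this contradicts $\|\phi_1\|_\infty\ge(5k_0)^{-1/2}$. \qed

\section{Concentration inequalities}\label{s:C}

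In the first three statements, $X_1,X_2,\dots$ are finitely many independent centered real random variables. Complex sums are handled through their real and imaginary parts. The letter $C$ denotes an absolute constant.

\begin{theorem}[Bernstein's inequality {\cite[Theorem 2.10]{BLM13}}]\label{thm:bern}
Suppose that $\sum_j\E|X_j|^k\le\frac{k!}2\sigma^2\varrho^{k-2}$ for all integers $k\ge2$. This holds in particular if $|X_j|\le\varrho$ and $\sum_j\E X_j^2\le\sigma^2$. Then, for $x>0$,
\[
\PP\Big(\Big|\sum_jX_j\Big|>\sigma\sqrt{2x}+\varrho x\Big)\le2\exp(-x).
\]
Consequently $(\E|\sum_jX_j|^t)^{1/t}\lesssim\sigma\sqrt t+\varrho t$ for $t\ge2$.
\end{theorem}

\begin{theorem}[Kolmogorov's lower bound {\cite[Lemma 8.1]{LT91}}]\label{thm:kol}
For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $|X_j|\le\varrho$, $\sigma^2=\sum_j\E X_j^2$ and $C_\varepsilon\sigma\le x\le\sigma^2/(C_\varepsilon\varrho)$, then
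\[
\PP\Big(\sum_jX_j>x\Big)\ge\exp\Big(-(1+\varepsilon)\frac{x^2}{2\sigma^2}\Big).
\]
\end{theorem}

\begin{theorem}[Talagrand's inequality {\cite[Theorem 6.6]{T96}}]\label{thm:tal}
Let $|X_j|\le\varrho$, and let $F\ge0$ be a convex $1$-Lipschitz function of $(X_j)$. For $x>0$, $F$ is within $C\varrho\sqrt x$ of its median with probability at least $1-4\exp(-x)$. Consequently the median is within $O(\varrho)$ of $(\E F^2)^{1/2}$.
\end{theorem}

\begin{theorem}[Bandeira and van Handel {\cite[Corollary 3.12 and Remark 3.13]{BvH16}}]\label{thm:bvh}
Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $\varrho$. If $\max_i\sum_j\E X_{ij}^2\le\sigma^2$, then
\[
\PP(\|X\|\ge C\sigma+x)\le n\exp\big(-x^2/(C\varrho^2)\big)\qquad(x>0).
\]
\end{theorem}

For an anti-symmetric matrix we apply Theorem~\ref{thm:bvh} to the symmetric dilation of its upper triangular part.

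\begin{thebibliography}{99}
\small
\bibitem{AFW22} E.~Abbe, J.~Fan and K.~Wang. An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.} 50, 2022.
\bibitem{AFWZ20} E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.
\bibitem{BvH16} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
\bibitem{BN11} F.~Benaych-Georges and R.~R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 2011.
\bibitem{BV23} A.~Bhardwaj and V.~Vu. Matrix perturbation: Davis--Kahan in the infinity norm. arXiv:2304.00328, 2023.
\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
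\bibitem{CFMW19} Y.~Chen, J.~Fan, C.~Ma and K.~Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Ann. Statist.} 47, 2019.
\bibitem{C16} M.~Cucuringu. Sync-Rank: robust ranking, constrained ranking and rank aggregation via eigenvector and SDP synchronization. \emph{IEEE Trans. Netw. Sci. Eng.} 3, 2016.
\bibitem{DCT21} A.~d'Aspremont, M.~Cucuringu and H.~Tyagi. Ranking and synchronization from pairwise measurements via SVD. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{DLS21} S.~Deng, S.~Ling and T.~Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{EKYY13} L.~Erd\H{o}s, A.~Knowles, H.-T. Yau and J.~Yin. Spectral statistics of Erd\H{o}s--R\'enyi graphs I: local semicircle law. \emph{Ann. Probab.} 41, 2013.
\bibitem{GL11} D.~F. Gleich and L.-H. Lim. Rank aggregation via nuclear norm minimization. \emph{Proc. KDD}, 2011.
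\bibitem{KW22} Z.~T. Ke and J.~Wang. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087, 2022.
\bibitem{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LMS26} D.~Lee, A.~Makur and J.~Singh. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854, 2026.
\bibitem{LS18} J.~O. Lee and K.~Schnelli. Local law and Tracy--Widom limit for sparse random matrices. \emph{Probab. Theory Related Fields} 171, 2018.
\bibitem{T96} M.~Talagrand. A new look at independence. \emph{Ann. Probab.} 24, 1996.
\bibitem{YL24} H.~Yan and K.~Levin. Coherence-free entrywise estimation of eigenvectors in low-rank signal-plus-noise matrix models. arXiv:2410.24195, 2024.
\bibitem{YL25} H.~Yan and K.~Levin. Improved dependence on coherence in eigenvector and eigenvalue estimation error bounds. \emph{Proc. AISTATS}, 2025. arXiv:2502.09840.
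\bibitem{ZB18} Y.~Zhong and N.~Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{ZL23} Z.~S. Zhong and S.~Ling. Improved theoretical guarantee for rank aggregation via spectral method. arXiv:2309.03808, 2023.
\end{thebibliography}

\end{document}
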